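# A short proof of a corrected convergence theorem for the accelerated modulus-based matrix splitting iteration method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Lin and Dong (*AIMS Math.*, **10** (2025), 22980–22994) stated that the accelerated modulus-based matrix splitting iteration method converges, in two ranges of the parameter matrix, when $A=M_1-N_1=M_2-N_2$ are $H$-splittings of an $H_+$-matrix with $\langle M_1\rangle\ge\langle M_2\rangle$. The nonlinearity acts componentwise and has bounded nonnegative derivatives. We show by a $2\times2$ example that the statement is false in the first range. We prove it in full in the second range, and in the first range under an added hypothesis that the original argument already uses: the sum of the two matrices $\langle M_j\rangle-|N_j|$ is a nonsingular $M$-matrix. When these matrices have the same diagonal, no weaker condition on them can replace this hypothesis. The convergence proof consists of one row-sum estimate and the contraction principle. It also shows that the problem and each iteration step are uniquely solvable.

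**Keywords:** nonlinear complementarity problem; modulus-based method; $H$-splitting; contraction; counterexample

**Mathematics Subject Classification:** 65F10, 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $\phi:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) studied here asks for $z\in\mathbb R^n$ with

$$z\ge0,\qquad r=Az+\phi(z)\ge0,\qquad z^Tr=0.$$

A constant $\phi$ gives the linear complementarity problem (LCP).

Modulus-based matrix splitting methods replace these conditions by an equation in $x$ and $|x|$. They were proposed for the LCP by Bai [1] and carried over to the NCP in [2, 3]; see [4] for a recent survey of the linear case. Zheng and Yin [5] added a second splitting so that updated components can be used at once. The resulting accelerated modulus-based matrix splitting (AMMS) method was applied to the NCP in [6, 7]. For a single splitting, the usual assumption of an $H$-compatible splitting was weakened to that of an $H$-splitting in [8, 9].

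The work closest to ours is that of Chen, Lin and Dong [10], whose main result, Theorem 3.9, asserts the corresponding improvement for the AMMS method. Their proof builds a step-dependent error matrix through several $M$-matrix comparisons and bounds a scaled norm of it. We know of no other proof and of no earlier correction.

That theorem cannot be proved exactly as stated, because one of its two alternatives is false. Keeping the assumptions of [10] on $\phi$, we contribute the following:

- A short proof of convergence under a single inequality. It gives the second alternative in full, and the first when $\langle M_1\rangle-|N_1|+\langle M_2\rangle-|N_2|$ is a nonsingular $M$-matrix.
- Counterexamples to the unrestricted first alternative, and a converse showing that the added hypothesis is the weakest possible condition on the matrices $\langle M_j\rangle-|N_j|$ when their diagonals agree.
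- A proof, with no added hypothesis, of the accelerated overrelaxation (AOR) result [10, Theorem 3.12].

The simplification comes from treating the old and new iterates as two arguments of one map that contracts in a weighted maximum norm. This device is classical. It underlies the theory of asynchronous iterations [11, 12], and contraction conditions of the same maximum type appear in [13].

Section 2 fixes the notation. Section 3 contains the theorems, Section 4 gives two exact counterexamples, and Section 5 concludes.

## 2. Preliminaries

Inequalities, absolute values, maxima and minima of vectors and matrices are taken entrywise. We write $e=(1,\dots,1)^T$ and $\rho(\cdot)$ for the spectral radius. In $A=D_A-B_A=D_A-L_A-U_A$, the matrix $D_A$ is the diagonal part of $A$, while $L_A$ and $U_A$ are strictly lower and strictly upper triangular. The comparison matrix is $\langle A\rangle=|D_A|-|B_A|$. As usual [14], $A$ is

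- a *$Z$-matrix* if $B_A\ge0$;
- a *nonsingular $M$-matrix* if it is an invertible $Z$-matrix with $A^{-1}\ge0$;
- an *$H_+$-matrix* if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix.

A splitting $A=M-N$ is an *$H$-splitting* if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix, and is *$H$-compatible* if $\langle M\rangle-|N|=\langle A\rangle$.

Fix a positive diagonal matrix $\Omega$ and a number $\sigma>0$, and put $z(x)=(|x|+x)/\sigma$. The next two facts are standard (see [1, 14]), and we include their proofs.

**Lemma 2.1.** *The solutions of the NCP are exactly the vectors $z(x)$ for which*

$$\Omega(|x|-x)=A(|x|+x)+\sigma\phi(z(x)).\tag{2.1}$$

*Proof.* If (2.1) holds, then $z=z(x)$ and $r=\Omega(|x|-x)/\sigma$ are nonnegative and complementary, and $r=Az+\phi(z)$. Conversely, given a solution $(z,r)$, put $x=\frac\sigma2(z-\Omega^{-1}r)$. Complementarity gives $|x|=\frac\sigma2(z+\Omega^{-1}r)$, so $z(x)=z$ and (2.1) holds. ∎

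**Lemma 2.2.** *A $Z$-matrix $C$ is a nonsingular $M$-matrix if and only if $Cd>0$ for some $d>0$. In that case its diagonal is positive, and every $Z$-matrix $C'\ge C$ is also a nonsingular $M$-matrix.*

*Proof.* If $C^{-1}\ge0$, take $d=C^{-1}e$. Conversely, $Cd>0$ forces a positive diagonal, and $J=D_C^{-1}B_C\ge0$ satisfies $Jd\le td$ for some $t\in[0,1)$. Hence $C^{-1}=\sum_{k\ge0}J^kD_C^{-1}\ge0$. Finally, $C'd\ge Cd>0$. ∎

## 3. New results

Let $A=M_1-N_1=M_2-N_2$. The AMMS method is as follows.

**Method 3.1** ([7]). *Choose $x^{(1)}\in\mathbb R^n$. For $k=1,2,\dots$, set $z^{(k)}=z(x^{(k)})$ and obtain $x^{(k+1)}$ from*

$$(\Omega+M_1)x^{(k+1)}=N_1x^{(k)}+(\Omega-M_2)|x^{(k)}|+N_2|x^{(k+1)}|-\sigma\phi(z^{(k)}).\tag{3.1}$$

As in [10], we assume throughout that $\phi(z)=(\phi_1(z_1),\dots,\phi_n(z_n))^T$, where each $\phi_i$ is differentiable and

$$0\le\phi_i'\le\psi_i\tag{3.2}$$

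for a constant $\psi_i$. We write

$$\Psi=\operatorname{diag}(\psi_1,\dots,\psi_n),\qquad C_j=\langle M_j\rangle-|N_j|,\qquad \Theta=\max\{D_{M_2}+\Psi-\Omega,\,0\}.$$

**Theorem 3.2.** *Let $\phi$ satisfy (3.2), let $M_1$ and $M_2$ have positive diagonals, and suppose that*

$$(C_1+C_2-2\Theta)d>0\quad\text{for some vector } d>0.\tag{3.3}$$

*Then the NCP has a unique solution $z^*$, each step (3.1) has a unique solution, and $z^{(k)}\to z^*$ geometrically for every $x^{(1)}\in\mathbb R^n$.*

*Proof.* Put $h(x)=\Psi|x|-\sigma\phi(z(x))$. Its $i$-th component is a continuous function of $x_i$ with derivative $-\psi_i$ for $x_i<0$ and $\psi_i-2\phi_i'(2x_i/\sigma)\in[-\psi_i,\psi_i]$ for $x_i>0$. Hence $|h(x)-h(x')|\le\Psi|x-x'|$.

Let $\Lambda=\Omega+D_{M_1}$ and define

$$T(x,y)=\Lambda^{-1}\big[B_{M_1}y+N_2|y|+N_1x+(\Omega-M_2-\Psi)|x|+h(x)\big].$$

Then (3.1) reads $x^{(k+1)}=T(x^{(k)},x^{(k+1)})$, and (2.1) reads $x=T(x,x)$. The entrywise Lipschitz bounds of the five terms in brackets add up to

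$$R=|B_{M_1}|+|N_2|+|N_1|+|\Omega-M_2-\Psi|+\Psi.$$

Since $|\Omega-M_2-\Psi|=\Omega-\langle M_2\rangle-\Psi+2\Theta$, we have

$$\Lambda-R=C_1+C_2-2\Theta.\tag{3.4}$$

So (3.3) gives $Rd\le\gamma\Lambda d$ for some $\gamma\in[0,1)$. In the norm $\|v\|=\max_i|v_i|/d_i$, for which $|v|\le\|v\|d$, it follows that

$$\|T(x,y)-T(x',y')\|\le\gamma\max\{\|x-x'\|,\|y-y'\|\}.\tag{3.5}$$

Thus $y\mapsto T(x,y)$ and $x\mapsto T(x,x)$ are contractions of $\mathbb R^n$, and each has exactly one fixed point. The first fact says that each step is uniquely solvable. The second gives a unique solution $x^*$ of (2.1), so $z^*=z(x^*)$ is the unique solution of the NCP by Lemma 2.1.

Finally, by (3.5), the errors $\varepsilon_k=\|x^{(k)}-x^*\|$ satisfy $\varepsilon_{k+1}\le\gamma\max\{\varepsilon_k,\varepsilon_{k+1}\}$. As $\gamma<1$, this forces $\varepsilon_{k+1}\le\gamma\varepsilon_k$. Therefore $\|z^{(k)}-z^*\|\le\frac2\sigma\gamma^{k-1}\varepsilon_1$. ∎

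We now recall the statement of Chen, Lin and Dong.

**Claim 3.3** ([10, Theorem 3.9]). *Assume that:*

*(A1) $A$ is an $H_+$-matrix and both splittings are $H$-splittings;*

*(A2) $\langle M_1\rangle\ge\langle M_2\rangle$.*

*Then $z^{(k)}$ tends to the solution of the NCP for every $x^{(1)}$ if either*

$$\Omega\ge D_{M_2}+\Psi\tag{3.6}$$

*or*

$$\tfrac12\big(|M_2|+|N_2|-\langle M_1\rangle+|N_1|+2\Psi\big)De<\Omega De\le D_{M_2}De,\tag{3.7}$$

*where $D$ is a positive diagonal matrix for which $C_2D$ is strictly diagonally dominant.*

Example 4.1 refutes the alternative (3.6). The following corollary is the corrected statement. Its parts (a) and (b) do not need (A2).

**Corollary 3.4.** *Assume (3.2) and (A1). The conclusions of Theorem 3.2 hold in each of these cases:*

*(a) (3.7) holds for some positive diagonal matrix $D$;*

*(b) (3.6) holds and $C_1+C_2$ is a nonsingular $M$-matrix.*

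*Proof.* Since $C_j$ has positive diagonal, $m=(M_j)_{ii}$ satisfies $|m|>|m-a_{ii}|$. As $a_{ii}>0$, this gives $m>0$. It remains to check (3.3).

In case (a), $\Omega\le D_{M_2}$, so $\Theta=D_{M_2}+\Psi-\Omega$ and

$$C_1+C_2-2\Theta=2\Omega+\langle M_1\rangle-|N_1|-|M_2|-|N_2|-2\Psi.$$

The strict inequality in (3.7) is therefore (3.3) with $d=De$. In case (b), $\Theta=0$, and we take $d=(C_1+C_2)^{-1}e$. ∎

This completes the proof of the corrected theorem. It compares with [10] as follows.

- Under (3.6), the proof in [10] uses $(C_1+C_2)De>0$, although only $C_2De>0$ is assumed. By Lemma 2.2, the hypothesis in (b) says precisely that the former inequality holds for some positive diagonal $D$. So Corollary 3.4 covers every case in which that step is valid.
- The two forms of (3.3) just checked are the closing inequalities of the proof in [10]. What is removed is the route to them: the bound on the inverse of an $H$-matrix, the convergence theorem for $M$-splittings, the estimate of $\|B^{-1}C\|_\infty$, and the step-dependent matrices with their spectral radii. The proof of Theorem 3.2 inverts only diagonal matrices.
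- In [10], the existence of $z^*$ is taken from the theory of uniform $P$-functions, and the solvability of a general implicit step is not proved. Here both follow from (3.5).

The rest of this section examines the added hypothesis. It is often automatic.

**Proposition 3.5.** *Under (A1), $C_1+C_2$ is a nonsingular $M$-matrix in each of these cases:*

*(i) one of the two splittings is $H$-compatible;*

*(ii) (A2) holds, and there is no position $i\ne j$ at which both $(M_1)_{ij}a_{ij}<0$ and $(M_1)_{ij}(M_2)_{ij}<0$.*

*Proof.* If $C_1$ and $C_2$ are comparable, their sum is at least twice the smaller one, and Lemma 2.2 applies. The triangle inequality gives $C_1,C_2\le\langle A\rangle$, which settles (i).

For (ii), we show that $C_1\ge C_2$. Let $a,m_1,m_2$ be corresponding entries of $A,M_1,M_2$. On the diagonal, $m_1\ge m_2>0$, and $t-|t-a|$ is nondecreasing in $t$. Off the diagonal, $|m_1|\le|m_2|$, and we need $c(m_1)\le c(m_2)$ for $c(t)=|t|+|t-a|$. If $m_1m_2\ge0$, then

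$$c(m_1)\le|m_1|+|m_1-m_2|+|m_2-a|=c(m_2).$$

If $m_1a\ge0$, then

$$c(m_1)=\max\{|a|,2|m_1|-|a|\}\le\max\{|a|,2|m_2|-|a|\}\le c(m_2).\qquad∎$$

**Remark 3.6.** Under (A1) and (A2), each step (3.1) is uniquely solvable even if (3.3) fails. Indeed, choose $d>0$ with $C_2d>0$. Then $(\Lambda-|B_{M_1}|-|N_2|)d\ge C_2d>0$, so $y\mapsto T(x,y)$ is a contraction. The cycles below are thus determined by their starting vectors.

The next result is a converse to Corollary 3.4(b).

**Theorem 3.7.** *Let $C_1,C_2$ arise from splittings satisfying (A1) and (A2). Suppose that they have the same diagonal and that $C_1+C_2$ is not a nonsingular $M$-matrix. Then there is an LCP, with splittings that satisfy (A1) and (A2) and give the same $C_1,C_2$, for which $z^{(k)}$ fails to converge for some $x^{(1)}$. One can take $\sigma=1$, $\Psi=0$ and $\Omega=D_{M_2}$, so that (3.6) holds.*

*Proof.* Write $C_j=\Delta-K_j$, where $\Delta$ is the common diagonal part. For off-diagonal entries, in the notation of the previous proof,

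$$c(m_1)\le2|m_1|+|a|\le2|m_2|+c(m_2)\le3c(m_2).$$

Hence $K_1\le3K_2$. Put $K=\min\{K_1,K_2\}$, and replace the given matrices by $A=\Delta+K$ and

$$M_1=\Delta-\tfrac12(K_1-K),\quad N_1=-\tfrac12(K_1+K),\quad M_2=\Delta+\tfrac12(K_2+K),\quad N_2=\tfrac12(K_2-K).$$

Then $A=M_j-N_j$, $\langle M_j\rangle-|N_j|=C_j$ and $\langle A\rangle\ge C_2$, so (A1) holds. Also, $K_1\le3K_2$ gives $K_1-K\le K_2+K$, which is (A2).

The $Z$-matrix $P=2\Delta-K_1\ge C_1$ is a nonsingular $M$-matrix, so $W=P^{-1}K_2\ge0$. Its spectral radius $\rho$ is at least $1$, since otherwise $(C_1+C_2)^{-1}=\sum_{k\ge0}W^kP^{-1}\ge0$. By the Perron–Frobenius theorem for nonnegative matrices [14], $Wu=\rho u$ for some nonzero $u\ge0$. Set

$$x=(1+\rho)u\ge0,\qquad y=(1-\rho)u\le0.$$

With $\Omega=\Delta$, $\sigma=1$ and $\phi\equiv q$, the step (3.1) is $F(x^{(k+1)})=G(x^{(k)})-q$, where

$$F(v)=(\Delta+M_1)v-N_2|v|,\qquad G(v)=N_1v+(\Delta-M_2)|v|.$$

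The sum $F(v)+G(v)=P(v-W|v|)$ equals $(1-\rho^2)Pu$ at both $v=x$ and $v=y$. We may therefore choose

$$q=G(x)-F(y)=G(y)-F(x).$$

The iteration then exchanges $x$ and $y$, so $z^{(k)}$ alternates between $2x\ne0$ and $0$. ∎

Finally, consider the AOR splittings

$$M_1=\tfrac1\alpha(D_A-\beta L_A),\quad N_1=M_1-A,\quad M_2=D_A-U_A,\quad N_2=L_A.\tag{3.8}$$

They violate (A2) whenever $\beta L_A\ne0$. Since Corollary 3.4 does not use (A2), it still yields [10, Theorem 3.12] in full. The computation of $C_1$ below is the one in [10].

**Theorem 3.8.** *Let $A$ be an $H_+$-matrix, let $\phi$ satisfy (3.2), and put $J=D_A^{-1}|B_A|$. Take the splittings (3.8) with $0<\beta\le\alpha<2/(1+\rho(J))$. If $\Omega$ satisfies (3.6) or (3.7), then the conclusions of Theorem 3.2 hold.*

*Proof.* Here $C_2=\langle A\rangle$ and $C_1=D_A(\theta I-J)$, where $\theta=(1-|1-\alpha|)/\alpha$. If $\alpha\le1$, then $C_1=\langle A\rangle$. If $\alpha>1$, then $\theta=2/\alpha-1>\rho(J)$, so $C_1^{-1}=\sum_{k\ge0}\theta^{-k-1}J^kD_A^{-1}\ge0$. Thus (A1) holds and the second splitting is $H$-compatible. Apply Proposition 3.5(i) and Corollary 3.4. ∎

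## 4. Numerical examples

Both examples satisfy (A1), (A2) and (3.6), and both can be checked exactly by hand. We take $\sigma=1$, $\Psi=0$ and $\Omega=2I$, and abbreviate $x=x^{(k)}$, $y=x^{(k+1)}$.

**Example 4.1.** Let $\sqrt3<a\le2$, $\phi\equiv-(a-1)e$ and

$$A=\begin{bmatrix}a&-1\\-1&a\end{bmatrix},\qquad M_1=\begin{bmatrix}a&1\\0&a\end{bmatrix},\qquad M_2=\begin{bmatrix}a&-1\\-2&a\end{bmatrix}.$$

Then $A$ is a symmetric nonsingular $M$-matrix, $z^*=e$ solves the LCP, and

$$N_1=\begin{bmatrix}0&2\\1&0\end{bmatrix},\quad N_2=\begin{bmatrix}0&0\\-1&0\end{bmatrix},\quad C_1=\begin{bmatrix}a&-3\\-1&a\end{bmatrix},\quad C_2=\begin{bmatrix}a&-1\\-3&a\end{bmatrix}.$$

Both $C_j$ have determinant $a^2-3>0$ and nonnegative inverse, so (A1) holds. Conditions (A2) and (3.6) hold by inspection. The step (3.1) is

$$\begin{aligned}(2+a)y_1+y_2&=2x_2+|x_2|+(2-a)|x_1|+a-1,\\(2+a)y_2+|y_1|&=x_1+2|x_1|+(2-a)|x_2|+a-1.\end{aligned}$$

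It exchanges $(1,0)^T$ and $(0,1)^T$. Starting from $x^{(1)}=(1,0)^T$, we obtain

$$z^{(k)}=(2,0)^T,\ (0,2)^T,\ (2,0)^T,\ \dots$$

Hence Claim 3.3 is false. Taking $a<2$ shows that strict inequality on the diagonal in (3.6) does not repair it. The hypothesis of Corollary 3.4(b) fails here, since $\det(C_1+C_2)=4a^2-16\le0$.

**Example 4.2.** The claim also fails when each step is a forward substitution. Let $\phi\equiv-(8,6,6)^T$ and

$$A=\begin{bmatrix}2&0&2\\1&2&0\\0&1&2\end{bmatrix},\qquad M_1=\begin{bmatrix}2&0&0\\-1&2&0\\0&0&2\end{bmatrix},\qquad M_2=\begin{bmatrix}2&0&2\\1&2&0\\0&2&2\end{bmatrix}.$$

Then

$$C_1=\begin{bmatrix}2&0&-2\\-3&2&0\\0&-1&2\end{bmatrix},\qquad C_2=\begin{bmatrix}2&0&-2\\-1&2&0\\0&-3&2\end{bmatrix}.$$

Since $C_1(7,11,6)^T=C_2(9,5,8)^T=(2,1,1)^T$ and $\langle A\rangle\ge C_1$, Lemma 2.2 gives (A1). Conditions (A2) and (3.6) again hold by inspection. The step is

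$$\begin{aligned}4y_1&=8-2x_3-2|x_3|,\\4y_2&=6-2x_1-|x_1|+y_1,\\4y_3&=6-x_2-2|x_2|+|y_2|.\end{aligned}$$

It exchanges $0$ and $2e$. From $x^{(1)}=0$, the sequence $z^{(k)}$ alternates between $0$ and $4e$, whereas $z^*=2e$.

## 5. Conclusions

The main theorem of [10] is true under (3.7) and false in general under (3.6). In the latter range it becomes true when $C_1+C_2$ is a nonsingular $M$-matrix. This condition holds automatically if either of the two $H$-splittings is $H$-compatible, and it cannot be weakened as a condition on pairs $C_1,C_2$ with equal diagonals. Both ranges, the AOR result and unique solvability all follow from the single estimate (3.5).
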